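\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{setting}{Setting}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W_1}
\newcommand{\T}{\mathcal T}
\newcommand{\TC}{\mathcal{TC}}
\newcommand{\MH}{\mathcal{MH}}
\newcommand{\LN}{\mathcal{LN}}
\newcommand{\PL}{\mathcal{PL}}
\newcommand{\Rk}{\mathcal R}
\newcommand{\bD}{\bar\Delta}
\newcommand{\bl}{b_{\mathrm{lin}}}
\newcommand{\Lb}{\Lambda_{\mathrm{block}}}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\Lip}{Lip}

\title{Majorants and Averaged Taylor Expansions:\\
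A Short Proof of Pathwise Learning Guarantees for Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limmer, Kratsios, Yang, Saqur and Horvath bounded the generalization gap of
transformers trained on one trajectory of a contracting Markov process. The
constant in their bound is a $C^s$-norm, which they estimated with the
multivariate Fa\`a di Bruno formula. The rate is imported from a
Fourier-analytic theorem on empirical measures.

We give a short, self-contained proof of both halves of their theorem. The
derivative estimates follow from one number which controls the first $s$
derivatives of a map and is submultiplicative under composition. The rate
follows from Taylor's formula, averaged over its base point. The resulting
bounds are stronger. Each layer enters with exponent $s$, at any depth, in
place of exponents up to $s^4$ for one block. The statistical constant is
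explicit and independent of $s$, and the logarithmic factor disappears once
$s$ exceeds half the input dimension. Two examples show that the original
statement needs two qualifications: a log-Sobolev inequality cannot replace
contraction, and the suppressed constant must depend on the process.
\end{abstract}

\section{Introduction}

Transformers~\cite{Vas} are trained on sequences of dependent observations,
and often only one such sequence is available. Limmer, Kratsios, Yang, Saqur
and Horvath~\cite{LKYSH} gave a guarantee for this situation which allows
several softmax heads, layer normalization and any smooth activation. Their
main theorem has two halves. It bounds the generalization gap by a $C^s$-norm
times a rate, and it estimates that norm from the architecture. Theirs is the
only proof we know, and it has three costs:
\begin{itemize}
\item[(i)] \textbf{Combinatorial Chain Rules:} It uses the multivariate Fa\`a
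di Bruno formula~\cite{CS}, asymptotics of Bell numbers, and an inductive
representation of the derivatives of softmax.
\item[(ii)] \textbf{Compounding Exponents:} In the order estimate, each
composition raises the previous bound to the power $s$. One block already
produces the exponent $s^4$.
\item[(iii)] \textbf{An Imported Rate:} The convergence of the empirical
measure is quoted from~\cite{Klo,Rie}. It rests on periodization and a uniform
approximation theorem for multivariate Fourier series, and its constant is
unspecified and depends on $s$.
\end{itemize}

Our proof avoids all three. The learning problem is as follows. We observe
the states $X_1,\dots,X_N$ of a Markov process, labelled by a smooth target
$f^\star$. For a smooth loss $\ell$, the \emph{future risk} and the
\emph{empirical risk} of a transformer $\T$ are
\[
\Rk_t(\T)=\E\,\ell\big(\T(X_t),f^\star(X_t)\big),\qquad
\Rk^{(N)}(\T)=\frac1N\sum_{i=1}^N\ell\big(\T(X_i),f^\star(X_i)\big),
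\]
where $\Rk_\infty$ is computed under the stationary law. The task is to bound
their difference uniformly over a class $\TC$ of transformers with a fixed
architecture and bounded parameters.

\paragraph{Contributions.}
Theorem~\ref{thm:der} bounds the derivatives and Theorem~\ref{thm:gen} bounds
the gap. Corollary~\ref{cor:orig} deduces the main theorem of~\cite{LKYSH} in
its original form. In particular, for $t\ge N$ and with probability at least
$1-\delta$,
\begin{equation}\label{eq:gap}\tag{Gap}
\sup_{\T\in\TC}\big|\Rk_t(\T)-\Rk^{(N)}(\T)\big|
=\mathcal O\Big(\sqrt{(1+\ln(1/\delta))/N}\Big).
\end{equation}

\emph{The analytic idea.} We ask on how small a cube the Taylor polynomial of
a map, without its constant term and with absolute values on its
coefficients, stays below $1$. The reciprocal radius behaves like a Lipschitz
constant under composition. No derivative of a composition of layers has to
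be written down.

\emph{The statistical idea.} Averaging Taylor's formula writes a test
function, up to a small error, as an $L^2$ inner product of its derivatives
with a kernel that does not depend on the function. Cauchy--Schwarz then
removes the supremum over test functions, and a variance computation remains.
Apart from calculus and the basic properties of the Wasserstein distance, the
only result we quote for the proof is the Azuma--Hoeffding inequality.

\emph{Scope.} Two features of the statement printed in~\cite{LKYSH} are false
if read literally (Appendix~\ref{app:ex}). First, it offers a log-Sobolev
hypothesis as an alternative to contraction, on the ground that the former
implies the latter. It does not, and the conclusion can fail under it, so we
assume contraction. Second, the suppressed constant is called absolute. The
proof in~\cite{LKYSH} absorbs quantities depending on the process into it,
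and this is unavoidable. We display that dependence.

\subsection{Related Work}

\paragraph{Derivative Bounds for Networks.}
Comparing a power series with one having nonnegative coefficients is Cauchy's
method of majorants; see~\cite{KP}. We use a truncated version, which needs
no analyticity. Keller, Kuo, Nuyens and Sloan~\cite{KKNS} bound mixed
derivatives of feedforward networks. Dick, Feischl and Zehetgruber~\cite{DFZ}
control a Fa\`a di Bruno recursion for such networks by a majorant series,
and theirs is the closest use of the method that we know. First-order bounds
for attention appear in~\cite{KPM,CAP,Ema}. As in~\cite{Ema}, taking a
maximum over tokens makes our attention bound independent of the sequence
length. The qualitative analyticity of transformer layers is observed, for
example, in~\cite{TZZ}.

\paragraph{Empirical Measures of Contracting Markov Processes.}
The rates in~\cite{LKYSH} are due to Kloeckner~\cite{Klo}, and
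Riekert~\cite{Rie} extended them to unbounded processes. We borrow
Kloeckner's device of measuring correlations in a H\"older norm with a small
exponent: Lemma~\ref{lem:var} is its Hilbert-valued form. In place of Fourier
series we use Sobolev's integral representation by averaged Taylor
polynomials, familiar from finite elements~\cite[Chapter~4]{BS}, and we
derive what we need of it. The deviation bound, Lemma~\ref{lem:dev}, is
known. It is \cite[Theorem~1.5]{Rie}, in the line of~\cite{Mar,DGW}, and we
include its short martingale proof.

\section{Background and Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and for the
volume of a set, $|\cdot|_\infty$ for the largest absolute entry, and
$\|\mathsf A\|$ for the largest absolute row sum of a matrix.

\subsection{Admissible Data-Generating Processes}

An input consists of $M$ tokens in $\R^d$; put $n=Md$. Let $(X_t)_{t\ge0}$ be
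a Markov process with kernel $P$ on a Borel subset of $\R^n$, and let $\mu_t$
be the law of $X_t$. For data with memory, $X_t$ stands for the Markovian
lift used in~\cite{LKYSH}.

\begin{assumption}[Boundedness]\label{ass:b}
Almost surely, every $X_t$ lies in a fixed compact convex set $K\subset\R^n$
with nonempty interior.
\end{assumption}

\begin{assumption}[Contraction]\label{ass:c}
For some $\kappa\in(0,1)$, the $1$-Wasserstein distance satisfies
$\W(P^t\mu,P^t\mu')\le\kappa^t\W(\mu,\mu')$ for all initial laws $\mu,\mu'$
and all $t\ge1$.
\end{assumption}

Any process with uniformly bounded trajectories satisfies
Assumption~\ref{ass:b}, with $K$ a ball or a cube.\footnote{The restatement
in the appendix of~\cite{LKYSH} omits boundedness, but the concentration
proposition from which it is deduced assumes it, as does the main text.} Let
$\Delta$ be the diameter of $K$ and $r_K$ its inradius, and put
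$\bD=\sqrt n\,\Delta$ and $c=1-\kappa$.

Since $\W(\mu_t,\mu_{t+j})\le\kappa^t\Delta$, the laws $\mu_t$ converge to a
law $\mu_\infty$ on $K$, the stationary law. Likewise
$\W(P^t(x,\cdot),\mu_{t+j})\le\kappa^t\Delta$ for every state $x\in K$.
Letting $j\to\infty$ gives
\begin{equation}\label{eq:mix}
\W(\mu_t,\mu_\infty)\le\kappa^t\Delta,\qquad
\W\big(P^t(x,\cdot),\mu_\infty\big)\le\kappa^t\Delta .
\end{equation}

\subsection{The Transformer Model}

We use the model of~\cite{LKYSH}. Token dimensions may vary between layers.

\paragraph{Multi-Head Attention [$\MH$].}
For tokens $x_1,\dots,x_M\in\R^p$,
\[
\MH(x)_i=\sum_{h=1}^H\mathsf W_h\mathsf V_h\sum_{j=1}^M
\operatorname{softmax}\Big(\big(d_K^{-1/2}\langle\mathsf Q_hx_i,
\mathsf K_hx_l\rangle\big)_{l=1}^M\Big)_j\,x_j .
\]

\paragraph{Layer Norm [$\LN$] and Perceptron [$\PL$].}
For $u\in\R^p$, a strength $w\in[0,1]$, a scalar $\gamma$, and an activation
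$\sigma\in C^\infty(\R)$ acting on each of $d_{\mathrm{ff}}$ coordinates,
\[
\LN(u)=\frac{\gamma\,y}{\sqrt{1+\frac wp|y|^2}}+\beta,\quad
y=u-\frac wp\Big(\sum_lu_l\Big)\mathbf 1;\qquad
\PL(u)=\mathsf B_1u+\mathsf B_2\,\sigma(\mathsf Au+\mathsf a).
\]

\paragraph{Transformer [$\T$].}
A block is the map $\LN_2\circ\PL\circ\LN_1\circ(\mathrm{id}+\MH)$, in which
$\LN_1$, $\PL$ and $\LN_2$ act on each token separately. A transformer
$\T:\R^n\to\R^D$ consists of $L$ blocks and an affine read-out. The class
$\TC$ fixes the architecture and bounds all parameters.

The following bounds are taken over the whole class, all blocks and heads,
and all inputs in $K$:
\begin{itemize}[nosep]
\item $\bar p$ bounds the token dimensions, and $b_\gamma\ge1$ bounds
$|\gamma|$;
\item $\bl\ge1$ bounds $\|\mathsf A\|$, $\|\mathsf B_1\|$, $\|\mathsf B_2\|$
and the norm of the read-out matrix;
\item $b_{QK}$ bounds $d_K^{-1/2}\sum_{k,l}|(\mathsf Q_h^\top\mathsf
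K_h)_{kl}|$, and $b_{WV}$ bounds $\sum_h\|\mathsf W_h\mathsf V_h\|$;
\item $R\ge1$ bounds the absolute entries of the input of each block, and $I$
is the closure of the set of arguments of $\sigma$.
\end{itemize}
By continuity, $R$ can be taken finite and $I$ is compact.

\subsection{Setting}

For a smooth map $F$ and a set $U$, put
$|F|_{s,U}=\max_i\max_{1\le|\alpha|\le s}\sup_U|\partial^\alpha F_i|$. The
seminorm used in~\cite{LKYSH} is
$\|g\|_{C^s(K)}=|g|_{s-1,K}+\max_{|\alpha|=s-1}\Lip(\partial^\alpha g|_K)$,
where $|g|_{0,K}=0$. Since $K$ is convex with nonempty interior,
\begin{equation}\label{eq:norms}
|g|_{s,K}\le\|g\|_{C^s(K)}\le2\sqrt n\,|g|_{s,K},\qquad
\Lip(g|_K)\le\sqrt n\,|g|_{s,K}.
\end{equation}
The constant of interest, written $C_{\ell,\TC,K,s}$ in~\cite{LKYSH}, is
\[
C_s=\sup_{\T\in\TC}\|\ell(\T,f^\star)\|_{C^s(K)},\qquad s\ge1.
\]
A generalization bound with this constant implies the same bound with the
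seminorm taken over all of $\R^n$.

\begin{setting}[Standing Assumptions]\label{set}
Assumptions~\ref{ass:b} and~\ref{ass:c} hold. The maps $f^\star:\R^n\to\R^D$
and $\ell:\R^{2D}\to\R$ are smooth. There is $b_\star\ge1$ with
$|f^\star|_{k,K}\le b_\star^k$ and $|\ell|_{k,K'}\le b_\star^k$ for all
$k\ge1$, where $K'=\{(\T(x),f^\star(x)):x\in K,\ \T\in\TC\}$.
\end{setting}

This includes the three regimes of~\cite{LKYSH}, in which the $C^k$-norms of
$f^\star$ and $\ell$ are bounded, grow polynomially (at most $C_fk^{r_f}$ and
$C_\ell k^{r_\ell}$), or grow exponentially.

\begin{definition}[Majorant Constant]
Fix $s\ge1$. For a smooth map $F$, a point $x$, a set $U$ and $r\ge0$, let
\[
[F]_x(r)=\max_i\sum_{1\le|\alpha|\le s}
\frac{|\partial^\alpha F_i(x)|}{\alpha!}\,r^{|\alpha|},\qquad
\Lambda_s(F;U)=\inf\Big\{\lambda\ge1:\ \sup_{x\in U}[F]_x(1/\lambda)\le1\Big\}.
\]
\end{definition}

The infimum is attained whenever it is finite.

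\section{Main Results}

\subsection{Analytic Results: Derivatives of Every Order at Every Depth}

For a single block, let $C^{\MH}$, $C^{\LN_1}$, $C^{\PL}$ and $C^{\LN_2}$ be
the suprema over the class of $|\cdot|_{s,U}$ for the four layers, where $U$
is the set of inputs that the layer receives. A value below $1$ is replaced
by $1$, as the composition estimate of~\cite{LKYSH} also requires.

\begin{theorem}[Derivative Bounds]\label{thm:der}
In Setting~\ref{set}, for every $s\ge1$,
\begin{equation}\label{eq:der}
C_s\le2\sqrt n\;s!\,\Big(4Db_\star\max\big\{2nb_\star,\ \bl\,\Lb^L\big\}\Big)^s,
\end{equation}
where
\[
\Lb=64\,\bar p\,b_\gamma^2\,(1+b_{WV})\,(1+24\,b_{QK}R^2)\,
\big(\bl+\bl^2\,\Lambda_s(\sigma;I)\big).
\]
If $L=1$, then \eqref{eq:der} also holds with $\Lb$ replaced by
\begin{equation}\label{eq:prod}
16M\bar p^{\,4}\,(1+C^{\MH})\,C^{\LN_1}C^{\PL}C^{\LN_2}.
\end{equation}
On their inputs, the layers satisfy
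\begin{equation}\label{eq:layers}
\begin{gathered}
|\MH|_s\le b_{WV}\,s!\,(1+24\,b_{QK}R^2)^s,\qquad
|\LN|_s\le b_\gamma\,s!\,(8\sqrt{\bar p})^s,\\
|\PL|_s\le c^{\PL}+d_{\mathrm{ff}}\,|\sigma|_{s,I}
\max\{(c^{\PL})^2,(c^{\PL})^{s+1}\},
\end{gathered}
\end{equation}
where $c^{\PL}>0$ bounds the absolute entries of
$\mathsf A,\mathsf B_1,\mathsf B_2$.
\end{theorem}

\subsection{Statistical Results: Future Generalization from One Path}

Define
\[
\rho_s(m)=\begin{cases}
(\ln m/m)^{s/n}&\text{if }n>2s,\\
\ln m/\sqrt m&\text{if }n=2s,\\
1/\sqrt m&\text{if }n<2s,
\end{cases}
\qquad\quad
A_K=12\,(n+1)^{3/2}\,\frac{\Delta}{r_K}\,e^{2\bD}.
\]

\begin{theorem}[Pathwise Generalization]\label{thm:gen}
In Setting~\ref{set}, let $N\ge3/c$ and $\delta\in(0,1]$. With probability at
least $1-\delta$, simultaneously for all $s\ge1$ and all $0\le t\le\infty$,
\[
\sup_{\T\in\TC}\big|\Rk_t(\T)-\Rk^{(N)}(\T)\big|\le
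C_s\bigg(\bD\,\kappa^t+A_K\,\rho_s(cN)+\frac{\bD}{c}
\sqrt{\frac{\ln(1/\delta)}{2N}}\bigg).
\]
\end{theorem}

The three terms account for the distance from stationarity at time $t$, the
mean error of the empirical measure, and the deviation from that mean. Taking
$s=\lfloor n/2\rfloor+1$ gives~\eqref{eq:gap}.

The theorem of~\cite{LKYSH} is phrased with the larger rate function
\[
\rate_s(N)=\begin{cases}
\ln(cN)^{n-2s+s/n}\big/(cN)^{s/n}&\text{if }n>2s,\\
\ln(cN)\big/(c\sqrt N)&\text{if }n=2s,\\
\ln(cN)^{n/(2s+1)}\big/(c\sqrt N)&\text{if }n<2s,
\end{cases}
\]
and with deterministic transition times $\tau_s$ which select the order $s$.
Since Theorem~\ref{thm:gen} holds for all orders at once, their definition
does not matter.

\begin{corollary}[The Main Theorem of~\cite{LKYSH}]\label{cor:orig}
Assume Setting~\ref{set}.
\begin{enumerate}[label=(\alph*)]
\item Let $\lceil3/c\rceil\le N\le t\le\infty$ and $\delta\in(0,1]$. For any
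transition times, let $s\ge1$ be the order with
$N\in[\tau_s,\tau_{s+1})$.\footnote{The seminorm is not defined
in~\cite{LKYSH} for $s=0$. If it is read as the supremum norm, that case is
trivial, because $\rate_0\ge1$ and $A_K\ge2$. The restatement in the appendix
of~\cite{LKYSH} prints $C_{s-1}$ where its main text and its proof have
$C_s$.} With probability at least $1-\delta$,
\begin{equation}\label{eq:orig}
\sup_{\T\in\TC}\big|\Rk_t(\T)-\Rk^{(N)}(\T)\big|\le
\max\{A_K,\bD/c\}\;C_s\bigg(\kappa^t+\rate_s(N)+
\sqrt{\frac{2\ln(1/\delta)}N}\bigg).
\end{equation}
\item Let $L=1$, $c_s=\frac{2s}{e\ln s}(1+o(1))$ and
$\tilde c_s=s^{1/2}(s/e)^sc_s^s$. Let $C_f>0$ and $r_\ell\ge0$, and let
$c^{\MH}>0$ bound the attention parameters. As $s\to\infty$,
\[
C_s=\mathcal O\Big(C_f^s\,s^{r_\ell+2s^2}(C^{\LN_2})^s(C^{\LN_1})^{s^3}
(C^{\PL})^{s^2}(1+C^{\MH})^{s^4}D^{s^2}d^{2s^3}c_s^{\,s^s+s^3+s^4}\Big),
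\]
\begin{gather*}
C^{\LN_j}=\mathcal O\big(s^{(1+s)/2}c_s^s\big),\qquad
C^{\MH}=\mathcal O\big(e^{-2s}M^2(2d\,d_Kc_s)^s(s\,c^{\MH})^{2s+2}\big),\\
C^{\PL}=\mathcal O\big(c^{\PL}+d_{\mathrm{ff}}\,|\sigma|_{s,I}\,
\tilde c_s^{\,s}(c^{\PL})^{s+1}\big).
\end{gather*}
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:proof}.

\section{Discussion: Reading the Architecture from the Bound}

\paragraph{I) Activation Function.}
The activation enters the derivative estimate through $\Lambda_s(\sigma;I)$,
which is at most $2\max\{1,|\sigma|_{s,I}\}$ by Lemma~\ref{lem:calc}(iv).
Suppose that $\sigma'$ extends holomorphically to the strip
$|\operatorname{Im}z|<1$ and is bounded there by $S$. This holds for $\tanh$,
softplus, Swish and GeLU. Cauchy's estimate gives
$|\sigma^{(k)}|\le S\,(k-1)!$ on $\R$, so $\Lambda_s(\sigma;\R)\le1+S$ for
every $s$. For these activations $C_s\le s!\,e^{\mathcal O(s)}$ at any fixed
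depth.

\paragraph{II) Heads and Sequence Length.}
For a given $R$, the constant $\Lb$ grows at most linearly in the number of
heads, through $b_{WV}$, and does not depend on $M$.

\paragraph{III) Depth and Normalization.}
For the default strength $w=1$ we have
$|\LN(u)|_\infty\le b_\gamma\sqrt{\bar p}+|\beta|_\infty$. Then $R$ and $I$
are bounded independently of $L$, and the logarithm of the
bound~\eqref{eq:der} grows at most linearly with the depth.

\paragraph{IV) Numerical Values.}
We have not optimized constants. In particular, we do not compare our bounds
at small $s$ with the numerical recursions by derivative type which
supplement the main theorem in~\cite{LKYSH}.

\appendix

\section{Proofs of the Main Results}\label{app:proof}

Step~0 gives the rules for majorants, Step~1 controls the empirical measure,
Step~2 treats the transformer, and Step~3 concludes. The order $s\ge1$ is
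fixed until Step~3.

\subsection{Step 0 -- Majorants of Composite Functions}

For a power series $\varphi(\xi)=\sum\varphi_\alpha\xi^\alpha$, put
$\|\varphi\|_r=\sum|\varphi_\alpha|r^{|\alpha|}$. This norm is
submultiplicative, and discarding terms does not increase it. The number
$[F]_x(r)$ is the largest norm of the degree-$s$ Taylor polynomial of a
component of $\xi\mapsto F(x+\xi)-F(x)$.

\begin{lemma}[Calculus of Majorants]\label{lem:calc}
For smooth maps $F,G$, smooth scalar functions $f,g$, and $\tau\in[0,1]$,
\begin{gather}
[F]_x(\tau r)\le\tau\,[F]_x(r),\qquad
[F\circ G]_x(r)\le[F]_{G(x)}\big([G]_x(r)\big),\label{eq:comp}\\
[fg]_x(r)\le|f(x)|\,[g]_x(r)+\big(|g(x)|+[g]_x(r)\big)\,[f]_x(r).
\label{eq:mult}
\end{gather}
Moreover:
\begin{enumerate}[label=(\roman*),nosep]
\item $\Lambda_s(F\circ G;U)\le\Lambda_s(F;G(U))\,\Lambda_s(G;U)$.
\item On any set, $\Lambda_s(F+G)\le\Lambda_s(F)+\Lambda_s(G)$ and
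$\Lambda_s((F,G))=\max\{\Lambda_s(F),\Lambda_s(G)\}$. An affine map with
matrix $\mathsf A$ has $\Lambda_s=\max\{1,\|\mathsf A\|\}$.
\item If $\lambda\ge1$ and $[F]_x(1/\lambda)\le C$ on $U$, then
$|F|_{s,U}\le C\,s!\,\lambda^s$.
\item If $U\subset\R^p$, $b\ge1$ and $|F|_{k,U}\le b^k$ for $1\le k\le s$,
then $\Lambda_s(F;U)\le2pb$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality holds because every term of $[F]_x$ has degree at least
one. The Taylor polynomial of a composition or a product is obtained by
composing or multiplying the Taylor polynomials and discarding the terms of
degree above $s$. Submultiplicativity therefore gives \eqref{eq:mult} and
\[
[F\circ G]_x(r)\le\max_i\sum_{1\le|\alpha|\le s}
\frac{|\partial^\alpha F_i(G(x))|}{\alpha!}\,[G]_x(r)^{|\alpha|},
\]
which is the second inequality in \eqref{eq:comp}.

Let $\lambda$ and $\lambda'$ be the constants of $F$ and $G$. By
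\eqref{eq:comp}, $[G]_x(1/(\lambda\lambda'))\le1/\lambda$, and hence
$[F\circ G]_x(1/(\lambda\lambda'))\le1$. This is (i). Similarly,
$[F+G]_x(\frac1{\lambda+\lambda'})\le\frac\lambda{\lambda+\lambda'}
+\frac{\lambda'}{\lambda+\lambda'}=1$, and the rest of (ii) is the
definition. For (iii), keep one term of the sum and use $\alpha!\le s!$. For
(iv), $[F]_x(r)\le e^{pbr}-1$, which is below $1$ at $r=1/(2pb)$.
\end{proof}

Since $[F]_x$ is a maximum over components and ignores unused variables,
applying a map to each token, or to each coordinate, does not increase its
constant.

\subsection{Step 1 -- Concentration of the Empirical Measure}

Let
\[
\nu=\frac1N\sum_{i=1}^N\delta_{X_i}-\mu_\infty,\qquad
Z_s=\sup\big\{|\nu(g)|:\ g\in C^\infty(\R^n),\ |g|_{s,K}\le1\big\}.
\]
By \eqref{eq:norms}, $Z_s$ is $(\sqrt n/N)$-Lipschitz in each $X_i\in K$. In
particular it is measurable.

\begin{lemma}[Hilbert-Valued Averages]\label{lem:var}
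Let $a\in(0,1]$. If $\Phi$ maps $K$ into a separable real Hilbert space and
$\|\Phi(x)-\Phi(x')\|\le B\,(|x-x'|/\Delta)^a$ for all $x,x'\in K$, then
$\E\|\nu(\Phi)\|^2\le2B^2/(acN)$.
\end{lemma}

\begin{proof}
Subtract a constant so that $\mu_\infty(\Phi)=0$. Then $\|\Phi\|\le B$ on
$K$. Almost surely $P^j(X_i,\cdot)$ is carried by $K$. Coupling it with
$\mu_\infty$, and using \eqref{eq:mix} and Jensen's inequality, gives
$\|\E[\Phi(X_{i+j})\mid X_i]\|\le B\kappa^{aj}$. Thus
$\E\langle\Phi(X_i),\Phi(X_{i+j})\rangle\le B^2\kappa^{aj}$. Expanding the
square yields $\E\|\nu(\Phi)\|^2\le2B^2/(N(1-\kappa^a))$. Finally,
$\kappa^a=(1-c)^a\le1-ac$.
\end{proof}

\begin{proposition}[Mean Error]\label{prop:mean}
If $m=cN\ge3$, then $\E Z_s\le A_K\,\rho_s(m)$.
\end{proposition}

\begin{proof}
Let $\omega$ be the probability density proportional to
$\operatorname{dist}(\cdot,\R^n\setminus K)$. By convexity, this distance is
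at least $\tau r_K$ on a translate of $(1-\tau)K$ for each $\tau\in[0,1]$.
Its integral is therefore at least $r_K|K|/(n+1)$. With
$\Gamma=(n+1)\Delta/r_K\ge4$, we get
\begin{equation}\label{eq:omega}
0\le\omega\le\Gamma/|K|,\qquad\Lip(\omega)\le\Gamma/(\Delta|K|).
\end{equation}
We will choose $\eta\in[0,1]$ and $a\in(0,\frac12]$ at the end, in such a way
that
\[
J=\max\Big\{1,\ 4s\int_\eta^1\theta^{2s-n-2a-1}\,d\theta\Big\}<\infty .
\]

\emph{Averaging Taylor's formula.} Let $|g|_{s,K}\le1$, so that the tensor of
$k$-th derivatives satisfies $|\nabla^kg|\le n^{k/2}$ on $K$ for
$1\le k\le s$. For $x,y\in K$,
\[
g(x)=\sum_{k=0}^{s-1}\frac{\langle\nabla^kg(y),(x-y)^{\otimes k}\rangle}{k!}
+\frac1{s!}\int_0^1\big\langle\nabla^sg(x+\theta(y-x)),(x-y)^{\otimes s}
\big\rangle\,s\theta^{s-1}d\theta .
\]
The range $\theta<\eta$ contributes at most
$\eta^s\bD^s/s!\le e^{\bD}\eta^s$. Let $\zeta_k$ be the unit mass at
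$\theta=1$ for $k<s$, and let $\zeta_s=s\theta^{s-1}d\theta$ on $(\eta,1]$.
Integrate against $\omega(y)\,dy$ and substitute $z=x+\theta(y-x)$. This
gives
\begin{equation}\label{eq:rep}
\Big|g(x)-\int g\,\omega-\sum_{k=1}^s\frac1{k!}
\langle\nabla^kg,\Phi_k(x)\rangle_{L^2(K)}\Big|\le e^{\bD}\eta^s,
\end{equation}
where the tensor-valued functions $\Phi_k(x)$ do not depend on $g$:
\[
\Phi_k(x)(z)=\int\theta^{-n}\,u^{\otimes k}\,\omega(x-u)\,\zeta_k(d\theta),
\qquad u=\frac{x-z}\theta .
\]

\emph{H\"older continuity of $\Phi_k$.} The integrand vanishes unless
$x-u\in K$. In that case $|u|\le\Delta$ and $z$ lies in
$K_\theta(x)=x+\theta(K-x)\subset K$. Replacing $x$ by $x'\in K$ moves both
$u$ and $x-u$ by at most $|x-x'|/\theta$. Hence, with $u'=(x'-z)/\theta$,
\[
\big|u^{\otimes k}\omega(x-u)-u'^{\otimes k}\omega(x'-u')\big|
\le\frac{(k+1)\Delta^k\Gamma}{|K|}
\min\Big\{1,\frac{|x-x'|}{\theta\Delta}\Big\}.
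\]
Indeed, each of the two terms has norm at most $\Delta^k\Gamma/|K|$. If both
$x-u$ and $x'-u'$ lie in $K$, use \eqref{eq:omega} and
$|u^{\otimes k}-u'^{\otimes k}|\le k\Delta^{k-1}|u-u'|$. If only one does,
$\omega$ vanishes at the other and its Lipschitz bound suffices. Since
$\min\{1,v\}\le v^a$, we obtain, pointwise in $z$,
\[
|\Phi_k(x)-\Phi_k(x')|\le\frac{(k+1)\Delta^k\Gamma}{|K|}
\Big(\frac{|x-x'|}\Delta\Big)^a(E_x+E_{x'}),\qquad
E_x=\int\theta^{-n-a}\,\mathbf 1_{K_\theta(x)}\,\zeta_k(d\theta).
\]
For $k<s$ we have $\|E_x\|_{L^2}^2=|K|$. The sets $K_\theta(x)$ increase with
$\theta$ and have volume $\theta^n|K|$, so for $k=s$,
\[
\|E_x\|_{L^2}^2=2s^2|K|\int_\eta^1\theta^{s-1-n-a}
\int_\eta^\theta v^{s-1-a}\,dv\,d\theta\le|K|\,J,
\]
where we used $s-a\ge s/2$. Also $|\Phi_k(x)|\le\Delta^k\Gamma E_x/|K|$, so
$\Phi_k(x)\in L^2(K)$. Thus Lemma~\ref{lem:var} applies to $\Phi_k$ with
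$B=2(k+1)\Delta^k\Gamma\sqrt{J/|K|}$.

\emph{Removing the supremum.} Apply $\nu$, which annihilates constants, to
the representation \eqref{eq:rep}. Cauchy--Schwarz and
$\|\nabla^kg\|_{L^2(K)}\le n^{k/2}|K|^{1/2}$ give
\[
Z_s\le2e^{\bD}\eta^s+\sum_{k=1}^s\frac{n^{k/2}|K|^{1/2}}{k!}
\,\|\nu(\Phi_k)\|_{L^2(K)} .
\]
Since $\sum_{k\ge0}(k+1)\bD^k/k!=(1+\bD)e^{\bD}\le e^{2\bD}$,
Lemma~\ref{lem:var} yields
\begin{equation}\label{eq:master}
\E Z_s\le e^{2\bD}\Big(2\eta^s+2\sqrt2\,\Gamma\sqrt{J/(am)}\Big).
\end{equation}

\emph{Choosing $\eta$ and $a$.} If $n<2s$, take $\eta=0$ and $a=\frac14$.
Then $J=4s/(2s-n-\frac12)\le4(n+1)$.

If $n\ge2s$, take $\eta=(\ln m/m)^{1/n}\ge m^{-1/n}$ and $a=1/(2\ln m)$. Then
$\theta^{-2a}\le e^{1/n}\le2$ on $[\eta,1]$. For $n=2s$ this gives
$J\le4\ln m$, so $J/(am)\le8(\ln m)^2/m$. For $n>2s$ it gives
$J\le4n\,\eta^{2s-n}$, so $J/(am)\le8n\,\eta^{2s}$.

In all cases $\eta^s\le\rho_s(m)$ and $J/(am)\le16(n+1)\rho_s(m)^2$. The
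claim follows from \eqref{eq:master}, because
$2+8\sqrt2\,\Gamma\sqrt{n+1}\le12\,\Gamma\sqrt{n+1}$.
\end{proof}

We use the Azuma--Hoeffding inequality in the following form~\cite{McD}. If
each increment of a martingale $(S_i)_{i=0}^N$ lies, conditionally on the
past, in an interval of length $l$, then
$\mathbb P(S_N-S_0\ge v)\le\exp(-2v^2/(Nl^2))$ for $v\ge0$.

\begin{lemma}[Deviation from the Mean]\label{lem:dev}
With probability at least $1-\delta$,
$Z_s\le\E Z_s+\frac{\bD}c\sqrt{\ln(1/\delta)/(2N)}$.
\end{lemma}

\begin{proof}
Write $Z_s=F_N(X_1,\dots,X_N)$. Composing with the nearest-point projection
onto $K$, we may take $F_N$ to be defined everywhere, bounded, and
$L_0$-Lipschitz in each variable, with $L_0=\sqrt n/N$. For $1\le i<N$ put
\[
F_i(x_1,\dots,x_i)=\int F_{i+1}(x_1,\dots,x_i,y)\,P(x_i,dy).
\]
By backward induction and Assumption~\ref{ass:c}, $F_i$ is $L_0$-Lipschitz in
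each of $x_1,\dots,x_{i-1}$, and its Lipschitz constant in $x_i$ is at most
$L_0+\kappa L_0/c=L_0/c$. Since $X_i\in K$, the martingale $S_0=\E Z_s$,
$S_i=F_i(X_1,\dots,X_i)$ satisfies the hypothesis above with
$l=L_0\Delta/c=\bD/(cN)$.
\end{proof}

\subsection{Step 2 (A) -- The Building Blocks}

\begin{lemma}[Attention]\label{lem:att}
If $|x|_\infty\le R$ and $r=1/(1+24\,b_{QK}R^2)$, then
$[\MH]_x(r)\le b_{WV}$.
\end{lemma}

\begin{proof}
With $\pi=\operatorname{softmax}(z)$ we have
\[
\operatorname{softmax}(z+\xi)_j=
\frac{\pi_j\,e^{\xi_j}}{1+\sum_l\pi_l(e^{\xi_l}-1)} .
\]
Expand the reciprocal of the denominator as a geometric series. Since
$\sum_l\pi_l=1$, the norm $\|\cdot\|_{1/4}$ of the right side is at most
$\pi_je^{1/4}/(2-e^{1/4})\le2\pi_j$. Removing the constant term $\pi_j$ and
using \eqref{eq:comp}, we get $[\operatorname{softmax}_j]_z(v)\le4v\pi_j$ for
$v\le\frac14$.

Fix a head and a query token. Its scores $z(x)$ are quadratic in $x$, and
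\[
[z]_x(r)\le b_{QK}(2Rr+r^2)\le3b_{QK}Rr\le\tfrac18 .
\]
So the weights $\pi_j(x)=\operatorname{softmax}(z(x))_j$ satisfy
$[\pi_j]_x(r)\le12\,b_{QK}Rr\,\pi_j(x)$. By \eqref{eq:mult} and $r\le R$,
\[
\Big[\sum_j\pi_jx_j\Big]_x(r)\le\sum_j\pi_j(x)
\big(r+(R+r)\,12\,b_{QK}Rr\big)\le(1+24\,b_{QK}R^2)\,r=1 .
\]
Multiply by $\mathsf W_h\mathsf V_h$ and sum over the heads.
\end{proof}

\begin{lemma}[Layer Norm]\label{lem:ln}
For every $u\in\R^p$ and $w\in[0,1]$, we have
$[\LN]_u(1/(8\sqrt p))\le|\gamma|$.
\end{lemma}

\begin{proof}
The linear map $u\mapsto y$ has norm at most $2$. By \eqref{eq:comp}, it
suffices to show that $G(y)=y/q$, where $q=(1+\frac wp|y|^2)^{1/2}$,
satisfies $[G]_y(r)\le1$ at $r=1/(4\sqrt p)$. We have
\[
G(y+\xi)=\frac{y+\xi}q\,\big(1+\varepsilon(\xi)\big)^{-1/2},\qquad
\varepsilon(\xi)=\frac w{pq^2}\big(2\langle y,\xi\rangle+|\xi|^2\big).
\]
From $\sum_l|y_l|\le\sqrt p\,|y|$ and $2\sqrt{w/p}\,|y|\le q^2$ we get
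$\|\varepsilon\|_r\le\sqrt w\,r+wr^2\le2\sqrt w\,r\le\frac12$. The
nonconstant coefficients of the binomial series for $(1+\varepsilon)^{-1/2}$
are at most $\frac12$ in absolute value, so
$\|(1+\varepsilon)^{-1/2}-1\|_r\le\|\varepsilon\|_r$. Now \eqref{eq:mult},
$q\ge1$ and $\sqrt w\,|y|\le\sqrt p\,q$ give
\[
[G]_y(r)\le\frac rq+\frac{|y|+r}q\,2\sqrt w\,r
\le r+2\sqrt p\,r+2r^2\le\tfrac14+\tfrac12+\tfrac18<1.\qedhere
\]
\end{proof}

\subsection{Step 2 (B) -- The Transformer and the Loss}

\begin{proof}[Proof of Theorem~\ref{thm:der}]
Each constant below is taken on the inputs that the layer receives. At the
radius $r\le1$ of Lemma~\ref{lem:att} we have
$[\mathrm{id}+\MH]_x(r)\le1+b_{WV}$. Rescaling this bound and that of
Lemma~\ref{lem:ln} by \eqref{eq:comp} gives
\[
\Lambda_s(\mathrm{id}+\MH)\le(1+b_{WV})(1+24\,b_{QK}R^2),\qquad
\Lambda_s(\LN)\le8\sqrt{\bar p}\,b_\gamma .
\]
Lemma~\ref{lem:calc}(i) and (ii) give
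$\Lambda_s(\PL)\le\bl+\bl^2\Lambda_s(\sigma;I)$. Multiplying, each block has
constant at most $\Lb$, and $\Lambda_s(\T;K)\le\bl\Lb^L$. For a single block
we may instead apply Lemma~\ref{lem:calc}(iv) to its four factors, whose
input dimensions are at most $M\bar p,\bar p,\bar p,\bar p$. This bounds its
constant by \eqref{eq:prod}.

Lemma~\ref{lem:calc}(iv) also gives $\Lambda_s(f^\star;K)\le2nb_\star$ and
$\Lambda_s(\ell;K')\le4Db_\star$. Therefore
\[
\Lambda_s\big(\ell(\T,f^\star);K\big)\le
4Db_\star\max\{2nb_\star,\ \bl\Lb^L\},
\]
and \eqref{eq:der} follows from Lemma~\ref{lem:calc}(iii) and
\eqref{eq:norms}.

The first two bounds in \eqref{eq:layers} follow from Lemmas~\ref{lem:att},
\ref{lem:ln} and \ref{lem:calc}(iii). The third follows from
\[
\partial^\alpha\big(\mathsf B_2\,\sigma(\mathsf Au+\mathsf a)\big)_i
=\sum_{j=1}^{d_{\mathrm{ff}}}(\mathsf B_2)_{ij}\,
\sigma^{(|\alpha|)}\big((\mathsf Au+\mathsf a)_j\big)
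\prod_l\mathsf A_{jl}^{\alpha_l}.\qedhere
\]
\end{proof}

\subsection{Step 3 -- Combining the Estimates}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Put $g_\T=\ell(\T,f^\star)$ and $Y=\sup_{\T\in\TC}|\nu(g_\T)|$. For each $s$
we have $|g_\T|_{s,K}\le C_s<\infty$. By \eqref{eq:mix} and \eqref{eq:norms},
for all $s$ and $t$,
\[
\big|\Rk_t(\T)-\Rk^{(N)}(\T)\big|\le|\mu_t(g_\T)-\mu_\infty(g_\T)|+Y
\le C_s\bD\kappa^t+Y .
\]
Also $Y\le C_sZ_s$. Proposition~\ref{prop:mean} and Lemma~\ref{lem:dev} thus
give $\mathbb P(Y>y_s)\le\delta$ for each $s$, where
\[
y_s=C_s\Big(A_K\rho_s(cN)+\frac{\bD}c\sqrt{\ln(1/\delta)/(2N)}\Big).
\]
The numbers $y_s$ are deterministic, so the events $\{Y>y_s\}$ are totally
ordered by inclusion. Their union therefore also has probability at most
$\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
(a) Since $\ln(cN)\ge1$ and $c\le\sqrt c$, we have
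$\rho_s(cN)\le\rate_s(N)$ in all three cases. Apply Theorem~\ref{thm:gen}.

(b) By \eqref{eq:der} and \eqref{eq:prod},
\[
C_s\le s!\,e^{\mathcal O(s)}\big((1+C^{\MH})\,C^{\LN_1}C^{\PL}C^{\LN_2}\big)^s.
\]
Here $s!\,e^{\mathcal O(s)}=\mathcal O(C_f^ss^{2s^2})$. Raising the exponents
only increases the layer factors, and the remaining factors of the claimed
bound are at least $1$ for large $s$. By \eqref{eq:layers}, $C^{\LN_j}$ and
$C^{\MH}$ are at most $s^{(1+o(1))s}$, whereas the claimed bounds are
$s^{(3/2+o(1))s}$ and $s^{(3+o(1))s}$. The bound on $C^{\PL}$ follows from
\eqref{eq:layers} because $\tilde c_s\to\infty$. Including derivatives of
order zero in the layer constants, as the notation of~\cite{LKYSH} does, adds
at most a term independent of $s$ to each and changes nothing.
\end{proof}

\section{Examples Delimiting the Statement}\label{app:ex}

In both examples $M=D=1$, $f^\star$ is the first coordinate, and
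$\ell(u,v)=v$. Then $\ell(\T,f^\star)$ is the first coordinate for every
$\T$, and $C_s=1$ for all $s\ge1$. Note that
$\sup_{s\ge1}\rate_s(N)\to0$ as $N\to\infty$, whatever $\kappa\in(0,1)$ is
chosen.

\begin{example}[A Log-Sobolev Inequality Does Not Replace Contraction]
The alternative hypothesis in~\cite{LKYSH} is that the initial law, the
stationary law and all the laws $P(x,\cdot)$ satisfy
$\operatorname{Ent}(f^2)\le C\,\E|\nabla f|^2$ for all smooth $f$, with a
common constant $C$. Let $P$ rotate the unit circle in $\R^2$ by an angle
$\vartheta$ with $\vartheta/\pi$ irrational, and let $X_0=(1,0)$. The
trajectory is bounded. Point masses satisfy the inequality trivially. The
unique stationary law is uniform on the circle, and it satisfies the
inequality by~\cite{Wei}. However, $\Rk^{(N)}\to0$, while
$\Rk_N=\cos(N\vartheta)$ has upper limit $1$. So no bound of the form
\eqref{eq:orig} holds, whatever its prefactor.
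\end{example}

\begin{example}[The Prefactor Depends on the Process]
Let the $X_t$ be independent and uniform on $\{-b,b\}$, with $K=[-b,b]$. Both
assumptions hold. The gap equals $b$ with probability $2^{1-N}$. Suppose that
\eqref{eq:orig} holds for all large $N$ with some prefactor $A$. Taking
$\delta=2^{-N}$ and $t=N\to\infty$ gives $b\le A\sqrt{2\ln2}$. Since $b$ is
arbitrary, $A$ cannot be a universal number.
\end{example}

\end{document}
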